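# A Short Convergence Proof for the Golden Ratio Primal-Dual Algorithm with Two Adaptive Stepsize Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soe, Tam and Vetrivel introduced a partially adaptive and an adaptive stepsize rule for the extended Golden Ratio primal-dual algorithm. We analyse both rules through one descent inequality, obtained by completing two squares. Convergence of the iterates, the ergodic $\mathcal O(1/N)$ rate and the R-linear rate each follow from it in a few lines. For the partially adaptive rule, we recover all of their theorems in full, on a larger parameter region. For the adaptive rule, we prove convergence under local smoothness and the ergodic rate for stepsize-weighted averages. This requires changing one convention in the rule, and an example shows that the original statement is false without the change.

## 1 Introduction

We study the problem
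$$\min_{x\in\mathbb X}\ f(x)+g(Kx)+h(x),\tag{1}$$
where $K:\mathbb X\to\mathbb Y$ is a linear map between finite-dimensional real Hilbert spaces, $f$ and $g$ are proper, convex and lower semicontinuous (lsc), and $h$ is convex and smooth. With $g^*$ denoting the conjugate of $g$, the associated saddle point problem is
$$\min_{x\in\mathbb X}\max_{y\in\mathbb Y}\ f(x)+h(x)+\langle Kx,y\rangle-g^*(y).\tag{2}$$
The relevant earlier methods fall into two groups.

**Case 1 ($h=0$):** Chambolle and Pock [2] stabilised the Arrow–Hurwicz method by extrapolation. Chang and Yang [3] used instead the convex combination step of Malitsky [6], with a parameter $\psi\in(1,\phi]$, where $\phi=\frac{1+\sqrt5}2$. The result is the *Golden Ratio primal-dual algorithm* (GRPDA). In [4], they proved its convergence for constant stepsizes $\tau,\sigma$ with
$$\tau\sigma\|K\|^2<\kappa(\psi):=\frac{\psi(2+2\psi-\psi^2)}{\psi+1},\qquad \psi\in(1,1+\sqrt3).$$

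**Case 2 ($h\ne0$):** Condat [5] and Vũ [13] added a gradient step to the Chambolle–Pock method, and Zhou, Chang and Yang [14] did the same for GRPDA. Given $\psi>1$, $\beta>0$, $z_0=x_0\in\mathbb X$, $y_0\in\mathbb Y$, and stepsizes $\tau_n>0$ and $\sigma_n=\beta\tau_n$, the *extended GRPDA* reads, for $n\ge1$,
$$\begin{cases}
z_n=\frac{\psi-1}{\psi}x_{n-1}+\frac1\psi z_{n-1},\\
x_n=\operatorname{prox}_{\tau_{n-1}f}\big(z_n-\tau_{n-1}K^*y_{n-1}-\tau_{n-1}\nabla h(x_{n-1})\big),\\
w_n=\operatorname{prox}_{g/\sigma_n}\big(y_{n-1}/\sigma_n+Kx_n\big),\\
y_n=y_{n-1}+\sigma_n(Kx_n-w_n).
\end{cases}\tag{3}$$

Soe, Tam and Vetrivel [9] gave two rules for choosing $\tau_n$ without a linesearch. Their main result is the convergence of the resulting methods, P-GRPDA [9, Theorems 3.1 and 3.2] and aEGRPDA [9, Theorem 5.1(1)]. It is accompanied by ergodic rates [9, Theorems 4.1 and 5.1(2)] and a linear rate [9, Theorem 4.2].

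### 1.1 Motivations and Contributions

The analysis in [9] needs three descent estimates: one for each rule, and a third, for a different gap function, to obtain the linear rate. The range $\psi>\phi$ takes a separate theorem with an auxiliary inequality and two cases. The ergodic bounds carry a free multiplier through the calculation and then maximise over a ball. The lower bound on the adaptive stepsizes is referred to [12].

The closest later works concern other stepsize rules. The calculation in [11] follows [9]. The papers [8, 10] reach $\psi<3$ by writing $x_{n+1}-x_n$ in terms of the residuals $x_n-z_n$ and $x_{n+1}-z_{n+1}$. They then apply Young's inequality and tune the weight of an additional energy term.

Our proof starts from the same subgradient inequalities and uses the same form of energy as [9]. Both go back to [3, 6]. It is shorter for three reasons.

1. We use the substitution of [8, 10] in the opposite direction, eliminating $x_n-z_n$. Every cross term then contains $x_{n+1}-x_n$, and completing two squares handles both rules and the whole range of $\psi$ at once.
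2. We need the descent inequality only at a saddle point, because the constraint violation can be read off the dual update.
3. We keep the completed squares. Under strong convexity, the decrease of the energy then bounds the energy itself, so the linear rate needs no second estimate.

The paper is organised as follows.

- Section 2 lists the textbook facts that we use. No result on golden ratio methods is assumed.
- Section 3 proves the descent inequality and the convergence of P-GRPDA, under one condition that contains both parameter regions of [9].
- Section 4 deduces the ergodic and linear rates.
- Section 5 applies these results to aEGRPDA. Here we depart from [9, Theorem 5.1] in two ways. We change the convention used when $x_n=x_{n-1}$, since that theorem is false under the original one. We also obtain the general $\mathcal O(1/N)$ bound only for stepsize-weighted averages, rather than arithmetic means (see Remark 5.2).

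## 2 Preliminaries and Assumptions

We use three standard facts about a proper, convex, lsc function $g$; see [1].

- For $\lambda>0$, $p=\operatorname{prox}_{\lambda g}(v)$ if and only if $(v-p)/\lambda\in\partial g(p)$.
- The graph of $\partial g$ is closed.
- The statements $y\in\partial g(w)$, $w\in\partial g^*(y)$ and $g(w)+g^*(y)=\langle y,w\rangle$ are equivalent.

The following assumption is in force throughout.

**Assumption 2.1.** The functions $f$ and $g$ are proper, convex and lsc, $h$ is convex and continuously differentiable, and (2) has a solution.

The solution set of (2) is
$$\Omega=\{(\bar x,\bar y): -K^*\bar y-\nabla h(\bar x)\in\partial f(\bar x),\ \ \bar y\in\partial g(K\bar x)\}.$$
Let $\Phi(x,w)=f(x)+h(x)+g(w)$. For $(\bar x,\bar y)\in\Omega$ and $\bar w=K\bar x$, define the convex function
$$\mathbb J(x,w)=\Phi(x,w)-\Phi(\bar x,\bar w)+\langle\bar y,Kx-w\rangle.\tag{4}$$
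It is a sum of three nonnegative terms:
$$\begin{aligned}\mathbb J(x,w)={}&\big[f(x)-f(\bar x)+\langle K^*\bar y+\nabla h(\bar x),x-\bar x\rangle\big]\\&+\big[h(x)-h(\bar x)-\langle\nabla h(\bar x),x-\bar x\rangle\big]+\big[g(w)-g(\bar w)-\langle\bar y,w-\bar w\rangle\big].\end{aligned}\tag{5}$$

For the iterates of (3), we write $\mathbb J_n=\mathbb J(x_n,w_n)$, which is finite for $n\ge1$, and
$$s=1+\frac1\psi,\qquad\theta_n=\frac{\psi\tau_n}{\tau_{n-1}},\qquad \Delta_n=x_{n+1}-x_n,\qquad d_n=x_{n+1}-z_{n+1},\qquad e_n=y_n-y_{n-1}.$$
Finally, we set $L_n=\|\nabla h(x_n)-\nabla h(x_{n-1})\|/\|x_n-x_{n-1}\|$ if $x_n\ne x_{n-1}$, and $L_n=0$ otherwise.

## 3 The partially adaptive stepsize

**Assumption 3.1.** The gradient $\nabla h$ is $\bar L$-Lipschitz continuous.

> **Algorithm 1** (P-GRPDA [9]). Choose $\tau_0,\beta,\mu,\mu'>0$ and $\psi\in(1,1+\sqrt3)$ with
> $$\mu^2+2\mu'<\kappa(\psi)=\psi\,(2-\psi/s).\tag{6}$$
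> Run (3) with
> $$\tau_n=\min\left\{\tau_{n-1},\ \frac{\mu\|x_n-x_{n-1}\|}{\sqrt\beta\,\|Kx_n-Kx_{n-1}\|},\ \frac{\mu'}{L_n}\right\},\tag{7}$$
> where an entry with zero denominator is read as $+\infty$.

**Remark 3.1.** Theorem 3.1 of [9] assumes $\psi\le\phi$ and $2\mu'<\mu<\psi/2$, while Theorem 3.2 of [9] assumes $3\mu'<\mu<\kappa(\psi)/2$. Each of these implies (6). Indeed, $\kappa(\psi)=s-(s-\psi)^2/s<2$, and for $\psi\le\phi$ we have $\psi\le s$, so that $\psi\le\kappa(\psi)$. In both cases $2\mu'<\mu<\kappa(\psi)/2<1$, and hence $\mu^2+2\mu'<2\mu<\kappa(\psi)$.

Only three properties of the stepsizes enter the analysis. We call the stepsizes in a run of (3) *admissible* if there are $a,c>0$ and $n_0\ge2$ such that:

- **(S1)** $\tau_nL_n\le a\sqrt{\theta_n\theta_{n-1}}$ for all $n\ge n_0$;
- **(S2)** $\beta\tau_n^2\|K\Delta_n\|^2\le\theta_n(2-\theta_n/s-2a-c)\|\Delta_n\|^2$ for all $n\ge n_0$;
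- **(S3)** if $(x_n)$ is bounded, then $0<\inf_n\tau_n\le\sup_n\tau_n<\infty$.

**Proposition 3.1.** *Under Assumption 3.1, the stepsizes of Algorithm 1 are non-increasing and admissible.*

*Proof.* By (7) and induction, $(\tau_n)$ is non-increasing and bounded below by $\min\{\tau_0,\mu/(\sqrt\beta\|K\|),\mu'/\bar L\}>0$. This gives (S3), as well as $\tau_n/\tau_{n+1}\to1$ and $\theta_n\to\psi$. By (6), we can choose $a>\mu'/\psi$ and $c>0$ with $\mu^2<\psi(2-\psi/s-2a-c)$. Since (7) gives
$$\tau_nL_n\le\mu'\qquad\text{and}\qquad\beta\tau_n^2\|K\Delta_n\|^2\le(\tau_n/\tau_{n+1})^2\mu^2\|\Delta_n\|^2,$$
both (S1) and (S2) hold for large $n$. ∎

### 3.1 Convergence analysis

Given $(\bar x,\bar y)\in\Omega$, define
$$V_n=\frac{\psi}{\psi-1}\|z_{n+1}-\bar x\|^2+\frac1\beta\|y_{n-1}-\bar y\|^2,\qquad E_n=V_n+a\theta_{n-1}\|\Delta_{n-1}\|^2.$$

**Lemma 3.1.** *Let (3) be run with admissible stepsizes, and let $(\bar x,\bar y)\in\Omega$. Then $(x_n)$ and $(y_n)$ are bounded, $(\tau_n)$ and $(\theta_n)$ stay in a compact subset of $(0,\infty)$, and there is $\varepsilon>0$ such that*
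$$\varepsilon\big(\mathbb J_n+\|d_n\|^2+\|e_n\|^2+\|\Delta_n\|^2\big)\le E_n-E_{n+1}\qquad\forall n\ge n_0.\tag{8}$$

*Proof.* The first line of (3) gives
$$z_{n+2}-z_{n+1}=\tfrac{\psi-1}{\psi}\,d_n,\qquad x_n-z_n=\psi(x_n-z_{n+1})=\psi(d_n-\Delta_n).\tag{9}$$
With $G_n=K^*y_n+\nabla h(x_n)$, the other lines give
$$\frac{z_n-x_n}{\tau_{n-1}}-G_{n-1}\in\partial f(x_n),\qquad y_n\in\partial g(w_n),\qquad Kx_n-w_n=\frac{e_n}{\beta\tau_n}.\tag{10}$$
The subgradient inequalities for $f$ at $x_{n+1}$ and $x_n$, for $h$ at $x_n$, and for $g$ at $w_n$ therefore read
$$\begin{aligned}
\tau_n\big(f(x_{n+1})-f(\bar x)\big)&\le\langle d_n+\tau_nG_n,\ \bar x-x_{n+1}\rangle,\\
\tau_n\big(f(x_n)-f(x_{n+1})\big)&\le\langle\theta_n(d_n-\Delta_n)+\tau_nG_{n-1},\ \Delta_n\rangle,\\
\tau_n\big(h(x_n)-h(\bar x)+g(w_n)-g(\bar w)\big)&\le\tau_n\langle G_n,x_n-\bar x\rangle-\tfrac1\beta\langle y_n,e_n\rangle.
\end{aligned}$$
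Adding them to $\tau_n\langle\bar y,Kx_n-w_n\rangle=\frac1\beta\langle\bar y,e_n\rangle$, we get
$$\tau_n\mathbb J_n\le\langle d_n,\bar x-x_{n+1}\rangle+\tfrac1\beta\langle e_n,\bar y-y_n\rangle+\big\langle\theta_n(d_n-\Delta_n)-\tau_n(G_n-G_{n-1}),\ \Delta_n\big\rangle.$$
On the other hand, expanding the norms and using (9),
$$V_n-V_{n+1}=2\langle d_n,\bar x-x_{n+1}\rangle+\tfrac2\beta\langle e_n,\bar y-y_n\rangle+s\|d_n\|^2+\tfrac1\beta\|e_n\|^2.$$
Combine the last two displays and complete the squares in $d_n$ and $e_n$:
$$\begin{aligned}V_n-V_{n+1}\ge{}&2\tau_n\mathbb J_n+s\big\|d_n-\tfrac{\theta_n}s\Delta_n\big\|^2+\tfrac1\beta\|e_n+\beta\tau_nK\Delta_n\|^2\\
&+\theta_n(2-\theta_n/s)\|\Delta_n\|^2-\beta\tau_n^2\|K\Delta_n\|^2\\
&+2\tau_n\langle\nabla h(x_n)-\nabla h(x_{n-1}),\Delta_n\rangle.\end{aligned}$$
Let $n\ge n_0$. By (S2), the second line is at least $(2a+c)\theta_n\|\Delta_n\|^2$. By (S1) and Young's inequality, the third line is at least $-a\theta_{n-1}\|\Delta_{n-1}\|^2-a\theta_n\|\Delta_n\|^2$. Hence
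$$E_n-E_{n+1}\ge2\tau_n\mathbb J_n+s\big\|d_n-\tfrac{\theta_n}s\Delta_n\big\|^2+\tfrac1\beta\|e_n+\beta\tau_nK\Delta_n\|^2+c\theta_n\|\Delta_n\|^2\ge0.\tag{11}$$
So $(z_n)$ and $(y_n)$ are bounded, and so is $x_n=(\psi z_{n+1}-z_n)/(\psi-1)$. By (S3), $(\tau_n)$ and $(\theta_n)$ stay in a compact subset of $(0,\infty)$. The triangle inequality now bounds $\|d_n\|^2+\|e_n\|^2+\|\Delta_n\|^2$ by a fixed multiple of the sum of the three squared terms in (11). This proves (8). ∎

The usual Fejér argument finishes the proof of convergence. By Remark 3.1, the next statement contains [9, Theorems 3.1 and 3.2].

**Theorem 3.1.** *Let (3) be run with admissible stepsizes, for instance by Algorithm 1 under Assumption 3.1. Then $(x_n,y_n)$ converges to a solution of (2).*

*Proof.* Summing (8) shows that $d_n$, $e_n$ and $\Delta_n$ tend to $0$. Take a subsequence along which $(x_n,y_n)\to(x^*,y^*)$. Along it, $x_{n+1}$ and $z_{n+1}$ tend to $x^*$, $y_{n-1}\to y^*$, and $w_n\to Kx^*$. By (10),
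$$-d_n/\tau_n-G_n\in\partial f(x_{n+1}),\qquad y_n\in\partial g(w_n),$$
and passing to the limit gives $(x^*,y^*)\in\Omega$.

Now form $E_n$ with $(\bar x,\bar y)=(x^*,y^*)$. It is eventually non-increasing and tends to $0$ along the subsequence, so $E_n\to0$. Thus $y_n\to y^*$ and $x_{n+1}=z_{n+1}+d_n\to x^*$. ∎

## 4 Convergence rates

For $N\ge1$, define the weighted and the arithmetic means
$$(\hat x_N,\hat w_N)=\frac{\sum_{n=1}^N\tau_n(x_n,w_n)}{\sum_{n=1}^N\tau_n},\qquad(\tilde x_N,\tilde w_N)=\frac1N\sum_{n=1}^N(x_n,w_n).$$
We bound the constraint violation by summing the multiplier updates, a device familiar from dual subgradient methods [7].

**Theorem 4.1 (Sublinear rate).** *Let (3) be run with admissible stepsizes, and let $(\bar x,\bar y)\in\Omega$. Then there is $C>0$ such that, for all $N\ge1$,*
$$|\Phi(\hat x_N,\hat w_N)-\Phi(\bar x,\bar w)|\le\frac CN,\qquad\|K\hat x_N-\hat w_N\|\le\frac CN.$$
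*If $(\tau_n)$ is non-increasing, as in Algorithm 1, the same holds for $(\tilde x_N,\tilde w_N)$.*

*Proof.* By Lemma 3.1, $\sum_n\mathbb J_n<\infty$, $M:=\sup_n\|y_n\|<\infty$, and $(\tau_n)$ is bounded above and away from zero. Jensen's inequality gives $0\le\mathbb J=\mathcal O(1/N)$ at either mean. In view of (4), it remains to bound the constraint violation. By (10),
$$K\hat x_N-\hat w_N=\frac{y_N-y_0}{\beta\sum_{n=1}^N\tau_n}=\mathcal O(1/N).$$
For the arithmetic means, summation by parts gives
$$\beta N(K\tilde x_N-\tilde w_N)=\sum_{n=1}^N\frac{y_n-y_{n-1}}{\tau_n}=\frac{y_N}{\tau_N}-\frac{y_0}{\tau_0}-\sum_{n=1}^N\Big(\frac1{\tau_n}-\frac1{\tau_{n-1}}\Big)y_{n-1}.$$
If $(\tau_n)$ is non-increasing, the right-hand side has norm at most $2M/\tau_N$, which is bounded. ∎

Given $b>0$, the choice $P_1=C\max\{1,b/2\}$ yields the bounds $P_1/N$ and $2P_1/(bN)$ of [9, Theorem 4.1].

### 4.1 Nonergodic rate

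**Assumption 4.1.** The functions $h$ and $g^*$ are strongly convex, with moduli $\gamma_h,\gamma_{g^*}>0$.

The next statement contains [9, Theorem 4.2].

**Theorem 4.2 (Linear rate).** *Under Assumption 4.1, let (3) be run with admissible stepsizes, and let $(\bar x,\bar y)\in\Omega$. Then there is $\zeta\in(0,1)$ such that*
$$\|x_n-\bar x\|^2+\|y_n-\bar y\|^2+\|z_{n+2}-\bar x\|^2+\|x_{n+1}-x_n\|^2=\mathcal O(\zeta^n).$$

*Proof.* Since $y_n\in\partial g(w_n)$ and $\bar y\in\partial g(\bar w)$, the last bracket of (5) at $w=w_n$ equals $g^*(\bar y)-g^*(y_n)-\langle w_n,\bar y-y_n\rangle$, where $w_n\in\partial g^*(y_n)$. Strong convexity therefore gives
$$2\mathbb J_n\ge\gamma_h\|x_n-\bar x\|^2+\gamma_{g^*}\|y_n-\bar y\|^2.$$
By (9), $z_{n+2}=x_n+\Delta_n-d_n/\psi$. So (8) bounds each of the four squares in the statement by a fixed multiple of $E_n-E_{n+1}$.

Now $E_{n+1}$ is a combination of the last three of these squares with bounded coefficients. Hence $E_{n+1}\le C(E_n-E_{n+1})$ for some $C>0$ and all $n\ge n_0$. Thus $E_{n+1}\le\zeta E_n$ with $\zeta=C/(1+C)$, and the claim follows. ∎

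## 5 The adaptive stepsize

In this section, Assumption 3.1 is replaced by its local version.

**Assumption 5.1.** The gradient $\nabla h$ is Lipschitz continuous on every compact set.

> **Algorithm 2** (aEGRPDA [9]). Choose $\tau_0,\theta_0,\beta,\tau_{\max}>0$ and $\psi\in(1,\phi]$, and set $\rho=\psi^{-1}+\psi^{-2}$. Run (3) with
> $$\tau_n=\min\left\{\rho\tau_{n-1},\ \frac{\psi\theta_{n-1}}{9(L_n^2+\beta\psi\|K\|^2)\,\tau_{n-1}},\ \tau_{\max}\right\},\tag{12}$$
> where an entry with zero denominator is read as $+\infty$.

**Remark 5.1.** When $x_n=x_{n-1}$, we have $L_n=0$, as in the later papers [8, 11]. In that case [9, Remark 5.1] deletes the middle entry of (12). This loses the bound on $\tau_n\|K\|$ used in the proof of [9, Lemma 5.1], and Example 5.1 shows that convergence can then fail.

**Proposition 5.1.** *Under Assumption 5.1, the stepsizes of Algorithm 2 are admissible.*

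*Proof.* The first two entries of (12) give, for $n\ge1$,
$$\theta_n\le\psi\rho=s<2,\qquad\tau_n^2(L_n^2+\beta\psi\|K\|^2)\le\theta_n\theta_{n-1}/9.$$
So (S1) holds with $a=1/3$. For $n\ge2$ we also get $\beta\tau_n^2\|K\|^2\le2\theta_n/9$, which gives (S2) with $c=1/9$.

Next, $\tau_n\le\max\{\tau_0,\tau_{\max}\}$ for all $n$. If $(x_n)$ is bounded, then so is $(L_n)$. For $n\ge2$, the middle entry of (12) equals $\psi^2/\big(9(L_n^2+\beta\psi\|K\|^2)\tau_{n-2}\big)$, so it is at least some $\eta>0$. Since $\rho\ge1$, induction gives $\tau_n\ge\min\{\tau_1,\eta\}$ for $n\ge1$. This proves (S3). ∎

Theorems 3.1, 4.1 and 4.2 now apply, and give the following.

**Theorem 5.1.** *Under Assumption 5.1, the sequence $(x_n,y_n)$ generated by Algorithm 2 converges to a solution of (2). The function value residual and the constraint violation at $(\hat x_N,\hat w_N)$ are $\mathcal O(1/N)$. If Assumption 4.1 also holds, the convergence is R-linear.*

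**Remark 5.2.** Theorem 5.1(2) of [9] asserts the $\mathcal O(1/N)$ bounds for the arithmetic means. Its proof replaces $\tau_n$ by a lower bound in front of $\Phi(x_n,w_n)-\Phi(\bar x,\bar w)+\langle y,Kx_n-w_n\rangle$ for arbitrary $y$. This quantity can be negative when $y\ne\bar y$, so the step is not justified under either convention.

For the arithmetic means of Algorithm 2, (8) and (10) give
$$\mathbb J(\tilde x_N,\tilde w_N)=\mathcal O(1/N),\qquad\|K\tilde x_N-\tilde w_N\|=\mathcal O\Big(\frac1N\sum_{n=1}^N\|e_n\|\Big)=\mathcal O(N^{-1/2}).$$
The full $\mathcal O(1/N)$ bounds hold if $\psi=\phi$, because $(\tau_n)$ is then non-increasing. They also hold under Assumption 4.1, because then $\sum_n\|e_n\|<\infty$. We have neither proved nor disproved them for Algorithm 2 in general.

### 5.1 The convention at repeated iterates

The following example justifies Remark 5.1. None of the proofs above depends on it.

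**Example 5.1.** *If the middle entry of (12) is deleted whenever $x_n=x_{n-1}$, then both parts of [9, Theorem 5.1] can fail.*

*Proof.* Take $\mathbb X=\mathbb Y=\mathbb R$, $K=1$, $h=0$, $\psi=3/2$ and $\beta=1/6$, so that $\rho=10/9$. Let $T=\tau_{\max}=\rho^m$ for a large integer $m$, and let $b=19T/2$. Constants in $\mathcal O(\cdot)$ below are absolute.

Let $f$ and $g^*$ be the indicator functions of $(-\infty,6]$ and $[-b,\infty)$. Then $g(w)=b|w|$ on its domain $(-\infty,0]$, the point $(0,0)$ solves (2), the optimal value is $0$, and the assumptions of [9] hold. With $u_k=-\tau_ky_k$, the iteration is
$$z_{k+1}=\tfrac13(2z_k+x_k),\qquad x_{k+1}=\min\{6,z_{k+1}+u_k\},\qquad y_k=\max\{-b,y_{k-1}+\tau_kx_k/6\},$$
and the middle entry of (12) is $1/\tau_{k-2}$. Since $x_k-z_k\le u_{k-1}$, for $k\ge1$ we have
$$x_{k+1}\ge\min\{6,\ x_k+u_k-\tfrac23u_{k-1}\}.\tag{13}$$

Call $n$ a *peak* if $x_n=6$, $\tau_{n-1}=T/\rho$, $\tau_n=T$ and $T/4\le y_n\le T$. Start from $x_0=6$, $y_0=T/2$, $\tau_0=T$ and $\theta_0=\psi\rho$, which amounts to $\tau_{-1}=T/\rho$. Then $0$ is a peak, and $z_k\le6$ for all $k$. We show that each peak $n$ is followed by another.

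*Step 1: $y$ falls to $-b$.* We have $x_{n+1}\le6-T^2/4$, so $z_{n+2}\le6-T^2/12$, $\tau_{n+1}=\rho/T$ and $u_{n+1}=\mathcal O(1)$. By (13), $x_{n+2}>x_{n+1}$, so $\tau_{n+2}=1/T$. From index $n+2$, the stepsizes are
$$\rho^{-m},\rho^{-m+1},\dots,1,\rho,\quad\text{followed by}\quad1,\rho^{-1},1,\rho,\ 1,\rho^{-1},1,\rho,\dots\tag{14}$$
The increasing part occurs whether or not iterates repeat, and the periodic part lasts as long as $x_k\ne x_{k-1}$.

Put $\ell=n+1200$. For $n+2\le k\le\ell$ we have $1/T\le\tau_k=\mathcal O(1/T)$, and induction gives $|y_k|\le b$, $u_k=\mathcal O(1)$ and $x_k\le-T^2/12+\mathcal O(1)\le-T^2/18$. So $y_k$ decreases by at least $T/108$ per step until it reaches $-b$. Hence $y_{\ell-1}=y_\ell=-b$ and $w_\ell=x_\ell\le-T^2/18$.

*Step 2: $x$ climbs to $6$.* We claim that, from index $\ell$ until $x_k$ reaches $6$, the stepsizes follow (14) and $y_k\le-b+7\rho$. As long as this holds, $\tau_k\ge\frac9{10}\tau_{k-1}$ and
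$$u_k-\tfrac23u_{k-1}\ge\tau_{k-1}\big(\tfrac9{10}(b-7\rho)-\tfrac23b\big)\ge1,$$
so $x_{k+1}\ge\min\{6,x_k+1\}$ by (13). Thus $x_k$ keeps moving and is positive at no more than seven of these indices. Only those indices increase $y_k$, each by at most $\rho$. The claim follows by induction.

At the first $j>\ell$ with $x_j=6$, we therefore have $y_j=-b+\mathcal O(1)$, $\tau_j\le\rho$ and $6-z_{j+1}\le\frac23u_{j-1}\le\frac34\tau_jb$.

*Step 3: $x$ rests at $6$.* Suppose that $x_j=\dots=x_k=6$ and $\rho^{k-j}\tau_j\le T$. Then
$$\tau_k=\rho^{k-j}\tau_j,\qquad y_k=y_j+10(\tau_k-\tau_j),\qquad6-z_{k+1}\le\tfrac34\big(\tfrac23\big)^{k-j}\tau_jb.$$
If $\tau_k\le T/\rho$, then $-y_k\ge b/19-\mathcal O(1)\ge b/20$, and moreover $-y_k\ge3b/4$ when $k-j<7$. Since $\frac34(\frac23)^7<\frac1{20}$, we get $u_k\ge6-z_{k+1}$, that is, $x_{k+1}=6$. As $\tau_j$ is a power of $\rho$, this continues until $\tau_k=T$. At that index $y_k=T/2+\mathcal O(1)$, so $k$ is a peak.

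Consequently, $x_k=6$ infinitely often and $x_k=w_k\le-T^2/18$ infinitely often. So $(x_k)$ diverges, and $N\Phi(\tilde x_N,\tilde w_N)=b\sum_{k=1}^N|w_k|\to\infty$. ∎

## 6 Conclusion

The single inequality (8) gives convergence, an ergodic rate and a linear rate for both stepsize rules, and each rule enters only through a short check of (S1)–(S3). It also enlarges the parameter region of P-GRPDA to (6) and extends the linear rate to aEGRPDA. Two questions are left open here.

- **Arithmetic means.** Do the $\mathcal O(1/N)$ bounds hold at $(\tilde x_N,\tilde w_N)$ for Algorithm 2 when $\psi<\phi$?
- **Local smoothness.** Does Algorithm 1 converge under Assumption 5.1 alone? Our proof uses global smoothness only to bound the stepsizes from below.
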